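# A SHARP THRESHOLD FOR GLOBAL CONVERGENCE OF THE CONDITIONAL GRADIENT METHOD FOR A SINGLE-REACTION TUBULAR REACTOR WITH DECAYING CATALYST

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the temperature policy, distributed in position and time and subject only to an upper bound, that maximizes the yield of a tubular reactor whose catalyst decays. There is one Arrhenius reaction, irreversible or exothermic reversible, and the decay may depend on the conversion. Monotonicity conditions are imposed on the rate laws and the initial activity. Let $n$ be the order of the decay, and let $q>1$ be the ratio of its activation energy to that of the forward reaction. Although the yield is in general not concave, we prove that for $1\le n\le q$ exactly one control satisfies the first order necessary condition, and that it is globally optimal. The conditional gradient iterates converge to it in $L_2$ from every initial control, with error $O(1/k)$ in the yield. For every $n>q$ there is a reactor for which both conclusions fail. Finally, suppose that the decay is independent of conversion, the bed is initially uniform, and the feed is not past equilibrium. For all $n>1$ we then prove that some optimal temperature is nonincreasing along the bed, and we characterize the optimal controls of this form.

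## 1. Introduction

Kazemi [7] developed a conditional gradient method for processes governed by first order systems $x_s=f$, $y_t=g$, with heterogeneous reactors as the intended application. He showed that every $L_\infty$ accumulation point of the iterates satisfies a necessary condition, and noted that there may be no such point. Results of this type (cf. [13]) leave open whether the controls converge, and whether the policy computed is the best one. We settle both questions for a principal class of the reactor models that motivated [7].

The problem is the temperature control of a tubular reactor with decaying catalyst. It was studied by Jackson [5], Chou, Ray and Aris [3], Crowe [4], and Ogunye and Ray [11]. The closest analysis is that of Thérien [14], who applied a maximum principle to an irreversible reaction with decay independent of conversion. This literature provides necessary conditions and numerical solutions. We know of no earlier proof of existence, uniqueness or global optimality for a distributed, bounded temperature when the reaction is reversible or the decay depends on conversion.

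The general theory of the algorithm does not supply these facts. The rates in [8] require convexity, and those in [9] concern only approximate stationarity. Even for convex problems the iterates need not converge [2].

We treat one Arrhenius reaction with no lower bound on the temperature, under assumptions (A₁)–(A₄) below. For decay of order $n$, assumption (A₄) reads

$$1\le n\le q=E_d/E_1,$$

where $E_d$ and $E_1$ are the activation energies of the decay and of the forward reaction. We show that the necessary condition of [7] is then sufficient, and that the algorithm converges at the rate known for concave problems. The upper bound on $n$ is sharp. Orders below one are not treated.

For an irreversible reaction with decay independent of conversion, a change of control variable makes the problem concave. In general we use a different argument. Along any extremal, the slices of catalyst turn out to be ordered both by their activity and by the shadow price of their wear. This ordering implies that no slice could earn more by visiting other positions in the bed, which gives a global bound on the yield. The argument combines the single crossing principle of Mirrlees [10] with Weierstrass's fields of extremals, used for monotone solutions as in [1]. We also use monotone iteration (cf. [12]) and the standard passage from gradient domination to convergence rates (cf. [6]).

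Section 2 states the problem, and Section 3 introduces the adjoint equations. Section 4 establishes the ordering, and Section 5 deduces global optimality. Section 6 makes this quantitative, and Section 7 applies it to the algorithm. Section 8 deals with decay of higher order.

## 2. Problem statement

On $G:=[0,L]\times[0,T]$ we consider

$$x_s=y\,R(x,u),\qquad y_t=-u^qD(x)g(y),\qquad R(x,u):=F(x)\big(u-Q(x)u^r\big),\tag{2.1}$$

$$x(0,t)=\varphi(t),\qquad y(s,0)=\psi(s).\tag{2.2}$$

Here $s$ is position, $t$ is time, $x$ is conversion and $y$ is catalyst activity. The control $u$ is the forward rate constant divided by its value at the highest permitted temperature. By the Arrhenius law, the reverse and decay constants are proportional to $u^r$ and $u^q$, where $r$ and $q$ are ratios of activation energies. The reaction is irreversible when $Q\equiv0$, and $r>1$ means that it is exothermic.

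Let $\Omega$ be the set of measurable functions $u:G\to[0,1]$, and write $X_u(t):=x(L,t)$. Given a price $\pi$, we maximize the yield

$$J(u):=\int_0^T\pi(t)X_u(t)\,dt,\qquad u\in\Omega.\tag{2.3}$$

The following assumptions hold through Section 7.

- **A₁:** We have $q,r>1$. The functions $\varphi,\pi$ are measurable, $\pi$ lies between two positive constants, and $\psi:[0,L]\to(0,1]$ is Lipschitz. The functions $F,Q,D$ are $C^2$ on an interval $I=[x_0,x_1]$, with $\varphi\ge x_0$ and $Q(x_0)\le1$. The solution of $\xi'=F(\xi)$, $\xi(0)=\sup\varphi$, stays in $I$ on $[0,L]$.
- **A₂:** On $I$ we have $F>0$, $F'<0$, $Q\ge0$, $Q'\ge0$ and $D>0$.
- **A₃:** One of the following holds.
  - (a) $D'\le0$, $(FD^{-1/q})'<0$, and $\psi$ is nondecreasing.
  - (b) $Q\equiv0$, $D'\ge0$, and $\psi$ is nonincreasing.
- **A₄:** The function $g$ is positive and $C^2$ on $(0,1]$, with $g(1)=1$ and $1\le yg'(y)/g(y)\le q$.

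Case (a) describes thermal decay or fouling by the reactant. It includes the first order reversible reaction $F=k_1(1-x)$, $Q=k_2x/(1-x)$, with $D=k_d$ or $D=k_d(1-x)$. Case (b) describes fouling by the product. A uniform initial bed is allowed in both cases. Decay of order $n$ means $g(y)=y^n$.

NOTATION. We write $\|\cdot\|$ for the $L_2$ norm on $G$ or on $(0,T)$, and $c,C$ for positive constants independent of the controls. We set $g(y):=y$ for $y>1$, and

$$\kappa(y):=g(y)/y,\qquad m(y):=\int_1^y\frac{d\eta}{\kappa(\eta)},\qquad M:=T\max_I D .$$

By (A₄), $\kappa$ is nondecreasing, $\kappa\le1$, and $g(y)y^{-q}$ is nonincreasing. A segment $s=\text{const}$ is called a *slice*.

**LEMMA 2.1.** *Let $a_1,a_2,b$ be bounded, measurable and nonnegative on $G$, and suppose that*

$$a_1(s,t)\le C\int_0^s(a_1+a_2+b)(\sigma,t)\,d\sigma,\qquad a_2(s,t)\le C\int_0^t(a_1+a_2+b)(s,\tau)\,d\tau .$$

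*Then $\|a_1\|+\|a_2\|\le C'\|b\|$. The same holds for integrals over $[s,L]$ and $[t,T]$.*

PROOF. In the norm $\|e^{-\Lambda(s+t)}\,\cdot\,\|$, both integral operators have norm at most $1/\Lambda$. Take $\Lambda=4C$. The last statement follows by reflection. ∎

The same weight in $L_\infty$ and the contraction principle give a unique solution of (2.1)–(2.2) for each $u\in\Omega$. Since $R(x_0,u)\ge0$ and $R\le F$, it satisfies

$$x\in I,\qquad e^{-M}\psi(s)\le y\le\psi(s).$$

By Lemma 2.1, the map $u\mapsto(x,y)$ is Lipschitz in $L_2$. Hence $J$ is continuous in $L_2$.

REMARK. The functional $J$ need not be concave. Take $F=1-x$, $Q=\varphi=0$, $D=\psi=\pi=1$ and $g(y)=y$. For constant $u>0$, the ratio $J(u)/L$ tends to the strictly convex function $u^{1-q}$ as $L\to0$ and then $T\to\infty$.

## 3. The adjoint equations

Let $H:=\lambda yR(x,u)-\mu u^qD(x)g(y)$. The adjoint system is

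$$\lambda_s=-H_x,\qquad \mu_t=-H_y,\qquad \lambda(L,t)=\pi(t),\qquad \mu(s,T)=0 .$$

It is linear, and its solution is bounded uniformly over $\Omega$. Introduce the price of wear $\rho:=\mu\kappa(y)$ and the function

$$K(x,\lambda,\rho,u):=\lambda R(x,u)-\rho\,u^qD(x).$$

Then $H=yK$, and differentiation gives

$$\lambda_s=-yK_x,\qquad \rho_t=-\kappa(y)K,\qquad \rho(s,T)=0.\tag{3.1}$$

Put $J'(u)w:=\iint_GH_u\,w\,ds\,dt$ and $\theta:=\min\{q,r,2\}>1$. We need an $L_2$ form of the increment formula of [7].

**LEMMA 3.1.** *For $\delta>0$ and $u,v\in\Omega$,*

$$|J(v)-J(u)-J'(u)(v-u)|\le C_\delta\|v-u\|^2+C\|v-u\|_\infty^\theta\operatorname{meas}\{u<\delta\}.$$

PROOF. Let $z=(x,y)$ and $z+\Delta z$ be the states for $u$ and $v$, and use the adjoint variables of $u$. Integrating $(\lambda\Delta x)_s+(\mu\Delta y)_t$ over $G$ gives

$$J(v)-J(u)=\iint_G\big[H(z+\Delta z,v)-H(z,u)-H_z(z,u)\Delta z\big].$$

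The function $H_z$ is Lipschitz in $(z,u)$, and $\|\Delta z\|\le C\|v-u\|$. The right side therefore equals $\iint_G[H(z,v)-H(z,u)]+O(\|v-u\|^2)$. The first order Taylor remainders of $u^q$ and $u^r$ are at most $C_\delta|v-u|^2$ where $u\ge\delta$, and at most $C|v-u|^\theta$ everywhere. ∎

A control $u$ is *stationary* if $J'(u)(v-u)\le0$ for all $v\in\Omega$. This is the necessary condition of [7], written for a maximum. We measure its violation by

$$\gamma:=\max_{0\le v\le1}\big[H_u(v-u)-\tfrac12(v-u)^2\big],\qquad \Gamma(u):=\iint_G\gamma\,ds\,dt.\tag{3.2}$$

The maximum is attained at the projection $\hat u$ of $u+H_u$ onto $[0,1]$. The control $u$ is stationary exactly when $\Gamma(u)=0$.

**LEMMA 3.2.** *For $x\in I$, $\lambda>0$ and $\rho\ge0$, the function $K$ has a unique maximizer $U=U(x,\lambda,\rho)$ on $[0,1]$. Let $h(x,\lambda,\rho)$ be the maximum and $W:=U^qD(x)$.*

*(i) The function $U$ is positive, locally Lipschitz and nonincreasing in $\rho$, and*

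$$K_u(x,\lambda,\rho,u)(U-u)\ge(\theta-1)\lambda F(x)(U-u)^2,\qquad 0\le u\le1.\tag{3.3}$$

*The function $h$ is positive and has locally Lipschitz derivatives. These are $h_x=K_x|_{u=U}$, $h_\lambda=R(x,U)>0$ and $h_\rho=-W$.*

*(ii) The function $N:=h-(q-1)\rho W$ is nonnegative and nonincreasing in $\rho$.*

*(iii) The function $\chi:=h_x/h_\lambda$ is nondecreasing in $\rho$ in case (a), and nonincreasing in case (b). There are constants $c_0,C_0>0$ such that $-C_0\lambda\le\chi\le-c_0\lambda$ everywhere.*

PROOF. Write $K_u=\lambda F\,(1-j(u))$, where

$$j(u):=rQu^{r-1}+\frac{q\rho D}{\lambda F}u^{q-1}.$$

Let $U>0$ be the largest $u\le1$ with $j(u)\le1$. It is nonincreasing in $\rho$, and $j(U)=1$ if $U<1$. Since $j(u)/u^{\theta-1}$ is nondecreasing, we have $j(u)\le(u/U)^{\theta-1}$ for $u\le U$, and the reverse inequality for $u>U$. This gives (3.3), so $U$ is the unique maximizer.

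For two sets of parameters, (3.3) and the optimality of $U_2$ give

$$c(U_1-U_2)^2\le\big(K_u^{(1)}(U_2)-K_u^{(2)}(U_2)\big)(U_1-U_2).$$

Hence $U$ is locally Lipschitz. The derivatives of $h$ follow from the envelope theorem. Also $\lambda R(x,U)\ge h>0$, because $K=0$ at $u=0$. This proves (i).

The set of $\rho$ for which $U=1$ is a bounded initial interval, possibly empty. On it, $N=\lambda R(x,1)-q\rho D$ decreases and $\rho W/h_\lambda$ increases. Beyond it we have $q\rho W=\lambda UR_u$, and so

$$N=(r-1)\lambda FQU^r,\qquad \frac{\rho W}{h_\lambda}=\frac\lambda q\,\frac{1-rQU^{r-1}}{1-QU^{r-1}}.$$

By continuity, (ii) follows. Moreover, $\rho W/h_\lambda$ is nondecreasing in $\rho$ and lies in $[0,\lambda/q]$. Finally,

$$\chi=\lambda\frac{F'}F-\lambda\frac{Q'U^{r-1}}{1-QU^{r-1}}-\frac{D'}D\,\frac{\rho W}{h_\lambda},\qquad QU^{r-1}\le\frac1r .$$

Statement (iii) now follows from (A₂) and (A₃). ∎

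In particular, $0\le-h_x\le C_1\lambda$, where $C_1:=C_0\max F$.

DEFINITION 3.1. An *extremal* for the price $\pi$ is a bounded solution, with $x\in I$, $y>0$, $\lambda>0$ and $\rho\ge0$, of

$$x_s=yh_\lambda,\qquad \lambda_s=-yh_x,\qquad y_t=-g(y)W,\qquad \rho_t=-\kappa(y)h,\tag{3.4}$$

satisfying (2.2), $\lambda(L,\cdot)=\pi$ and $\rho(\cdot,T)=0$. Its control is $u=U(x,\lambda,\rho)$.

Along an extremal we have $e^{-C_1L}\pi\le\lambda\le\pi$ and $\rho\le T\sup\pi\max F$. We shall need to vary the price. The constants in Sections 4 and 5 depend on it only through its positive lower and upper bounds.

## 4. Ordering of the extremals

We begin with a single slice. Let $\zeta$ be a measurable function from $[0,T]$ into a fixed compact subset of $I\times(0,\infty)$, and let $y_0$ lie in a fixed compact subset of $(0,\infty)$. Consider

$$y'=-g(y)W(\zeta,\rho),\qquad \rho'=-\kappa(y)h(\zeta,\rho),\qquad y(0)=y_0,\quad\rho(T)=0.\tag{4.1}$$

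The upper bound in (A₄) makes this problem stable, and the lower bound gives it a comparison principle.

**LEMMA 4.1.** *Problem (4.1) has a unique solution $(\bar y,\bar\rho)$ with $\bar y>0$ and $\bar\rho\ge0$. Let $(y,\rho)$ be a Lipschitz pair with $\rho(T)=0$, taking values in a fixed compact subset of $(0,\infty)\times[0,\infty)$.*

*(i) If $(y,\rho)$ satisfies the differential equations in (4.1) with additive errors $e_1,e_2$, then*

$$\|y-\bar y\|_\infty+\|\rho-\bar\rho\|_\infty\le C\Big(|y(0)-y_0|+\int_0^T(|e_1|+|e_2|)\,dt\Big).$$

*(ii) If $\varepsilon\ge0$ is sufficiently small, $y(0)\ge y_0$, and*

$$y'\ge-g(y)\big(W(\zeta,\rho)+\varepsilon\big),\qquad -\rho'\ge\kappa(y)\big(h(\zeta,\rho)-\varepsilon\big),$$

*then $y\ge\bar y-C\varepsilon$ and $\rho\ge\bar\rho-C\varepsilon$.*

PROOF. Every solution satisfies $e^{-M}y_0\le\bar y\le y_0$ and $0\le\bar\rho\le\rho_1$, where $\rho_1:=T\sup\lambda F$ over the compact range of $\zeta$. We first prove (i) for any solution. This also gives uniqueness.

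In the variable $\nu:=\rho y^{1-q}$ the equations become

$$y'=-g(y)W(\zeta,\nu y^{q-1}),\qquad \nu'=-g(y)y^{-q}N(\zeta,\nu y^{q-1}).$$

Both right sides are locally Lipschitz. By Lemma 3.2 and (A₄), the first is nondecreasing in $\nu$ and the second is nondecreasing in $y$. Thus $w:=(y-\bar y,\nu-\bar\nu)$ satisfies

$$w'=A(t)w+O(|e_1|+|e_2|),$$

where the matrix $A$ of difference quotients is bounded and has nonnegative off-diagonal entries. Its fundamental matrix is therefore nonnegative, with $(2,2)$ entry at least $e^{-CT}$. Variation of constants and the condition $w_2(T)=0$ now bound $|w_2(0)|$ by the right side of (i). Gronwall's inequality completes the proof of (i).

Next let $\varepsilon$ be less than the minimum of $h$ over the compact range of $\zeta$ and $0\le\rho\le\rho_1$. Given a positive continuous function $y^j$, solve successively

$$-(\rho^{j+1})'=\kappa(y^j)\big(h(\zeta,\rho^{j+1})-\varepsilon\big),\qquad \rho^{j+1}(T)=0,$$

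$$(y^{j+1})'=-g(y^{j+1})\big(W(\zeta,\rho^{j+1})+\varepsilon\big),\qquad y^{j+1}(0)=y_0 .$$

These functions are uniformly Lipschitz, $0\le\rho^{j+1}\le\rho_1$, and $y^{j+1}$ is bounded away from zero. Since $\kappa$ is nondecreasing and $W$ is nonincreasing, scalar comparison shows that both depend monotonically on $y^j$.

For $\varepsilon=0$ and $y^0\equiv y_0$ we have $y^1\le y^0$. The iterates therefore decrease to a solution of (4.1), which proves existence.

In the situation of (ii), start from $y^0=y$. Scalar comparison gives $\rho^1\le\rho$ and $y^1\le y$. The iterates decrease to a pair that lies below $(y,\rho)$ and solves (4.1) with errors $O(\varepsilon)$. Apply (i) to this pair. ∎

By (i), the solution of (4.1) depends on $(\zeta,y_0)\in L_1\times\mathbb R$ in a Lipschitz manner, in the maximum norm.

Now fix an extremal. Almost every slice solves (4.1) with $\zeta=(x,\lambda)(s,\cdot)$ and $y_0=\psi(s)$, and these data are Lipschitz in $s$. After a change on a null set, every slice solves (4.1), and $y,\rho$ are Lipschitz on $G$. For almost every $t$, the functions $x$ and $\lambda$ are then $C^1$ in $s$, with $x_s\ge c$.

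For such $t$ write $h^s(\varrho):=h(x(s,t),\lambda(s,t),\varrho)$, and define $W^s$, $\chi^s$ and $h^s_\lambda$ in the same way. Since $\lambda_s=-\chi^s(\rho(s,t))\,x_s$, we obtain

$$\frac{\partial}{\partial s}h^s(\varrho)=x_s\,h^s_\lambda(\varrho)\big[\chi^s(\varrho)-\chi^s(\rho(s,t))\big],\qquad\varrho\ge0.\tag{4.2}$$

**THEOREM 4.1.** *Assume (A₁)–(A₄). In case (a), along every extremal, $y$ and $\rho$ are nondecreasing in $s$, and $u^qD(x)$ is nonincreasing in $s$. In case (b) all three directions are reversed.*

PROOF. Consider case (a). Let $s_2=s_1+d$ with $d>0$ small, and put $\varrho_2:=\rho(s_2,t)$. For $s_1\le s\le s_2$, the bracket in (4.2) is $O(d)$ at $\varrho=\varrho_2$. Hence

$$|h^{s_2}(\varrho_2)-h^{s_1}(\varrho_2)|\le Cd^2 .$$

The bracket is also nondecreasing in $\varrho$, while $h^s_\lambda$ is positive and Lipschitz. The forward difference quotients in $\varrho$ of (4.2) at $\varrho_2$ are therefore at least $-Cd$. Integrating in $s$ and using $h_\rho=-W$, we find

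$$W^{s_2}(\varrho_2)\le W^{s_1}(\varrho_2)+Cd^2.\tag{4.3}$$

Thus the slice $s_2$ satisfies the hypotheses of Lemma 4.1(ii) for the data of the slice $s_1$, with $\varepsilon=Cd^2$. It follows that

$$y(s_2,t)\ge y(s_1,t)-Cd^2,\qquad \rho(s_2,t)\ge\rho(s_1,t)-Cd^2 .$$

Summing over a subdivision and letting its mesh tend to zero removes the errors. Now (4.3) gives $W^{s_2}(\rho(s_2,t))\le W^{s_1}(\rho(s_1,t))+Cd^2$, and subdivision proves the assertion about $u^qD(x)$.

In case (b) the bracket is nonincreasing in $\varrho$, and the two slices exchange roles. ∎

## 5. Global optimality of the extremals

**THEOREM 5.1.** *Assume (A₁)–(A₄), and let $u$ be the control of an extremal for the price $\pi$. Then*

$$\int_0^T\pi\,(X_v-X_u)\,dt\le-c\,\|X_v-X_u\|^2\qquad\text{for all }v\in\Omega.\tag{5.1}$$

PROOF. We first enlarge the family of slices. For $\sigma\in[-M,L+M]$, let $\bar\sigma$ be the nearest point of $[0,L]$, and put $h^\sigma:=h^{\bar\sigma}$. Let $(y,\rho)(\sigma,\cdot)$ solve (4.1) with

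$$\zeta=(x,\lambda)(\bar\sigma,\cdot),\qquad y_0=\psi(\bar\sigma)e^{\pm(\sigma-\bar\sigma)},$$

taking the upper sign in case (a) and the lower sign in case (b).

By Lemma 4.1 and Theorem 4.1, $y$ and $\rho$ are Lipschitz, and are monotone in $\sigma$ in the same direction. For each $t$, the range of $y(\cdot,t)$ contains $[e^{-M}\min\psi,\max\psi]$. It therefore contains every activity that an admissible control can produce.

Put $\varrho=\rho(\sigma,t)$ in (4.2). By the ordering and Lemma 3.2(iii), the derivative is nonnegative for $s<\sigma$ and nonpositive for $s>\sigma$. Hence

$$h^s(\rho(\sigma,t))\le h^\sigma(\rho(\sigma,t)),\qquad 0\le s\le L.\tag{5.2}$$

*A price for each level of conversion.* On $[\varphi(t),X_u(t)]$ define $\ell(\cdot,t)$ by $\ell(x(s,t),t):=\lambda(s,t)$. There $\ell_\xi=-\chi\ge c_0\ell$. Extend it continuously to $I$ by solving $\ell_\xi=C_0\ell$ on the left and $\ell_\xi=c_0\ell$ on the right. Then

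$$\ell_\xi\ge c,\qquad \ell(X_u(t),t)=\pi(t).\tag{5.3}$$

The derivative of $\xi\mapsto h(\xi,\ell(\xi,t),\varrho)$ is $h_\lambda(\chi+\ell_\xi)$. It is nonnegative on the left extension and nonpositive on the right extension. So (5.2) gives

$$h\big(\xi,\ell(\xi,t),\rho(\sigma,t)\big)\le h^\sigma(\rho(\sigma,t))\qquad\text{for all }\xi\in I.\tag{5.4}$$

*The field.* Abbreviate $m=m(y(\sigma,t))$ and $h=h^\sigma(\rho(\sigma,t))$. Then $m_t=-yW$. Define

$$S(\sigma,t):=\int_t^T(yh-\rho m_t)(\sigma,\tau)\,d\tau .$$

For $s\in[0,L]$ the integrand is $y\lambda R$, so $S(s,0)=\int_0^T\lambda x_s\,dt$.

The expression (4.2) vanishes at $\varrho=\rho(s,t)$. Consequently

$$(yh)_\sigma=\kappa(y)h\,m_\sigma-yW\rho_\sigma=-\rho_tm_\sigma+m_t\rho_\sigma ,$$

and $(yh-\rho m_t)_\sigma=-(\rho m_\sigma)_t$. These computations are valid almost everywhere because $y$, $\rho$, $h$ and $m_t$ are Lipschitz in $\sigma$, uniformly in $t$. Since $\rho(\sigma,T)=0$, for almost every $\sigma$ and all $t$ we have

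$$S_\sigma=\rho\,m_\sigma.\tag{5.5}$$

*The earnings of a competing slice.* Let $(\tilde x,\tilde y)$ be the state for $v$. Fix a slice $s$ on which its activity equation holds, and put $\tilde m(t):=m(\tilde y(s,t))$. Define

$$\Xi(\sigma,t):=S+\rho\,(\tilde m-m),\qquad V(t):=\max_\sigma\Xi(\sigma,t).$$

By (5.5), $\Xi_\sigma=\rho_\sigma(\tilde m-m)$. Since $\rho$ and $m$ are monotone in the same direction, every $\sigma$ with $y(\sigma,t)=\tilde y(s,t)$ attains the maximum. Such a $\sigma$ always exists. In particular $V(0)=S(s,0)$, and clearly $V(T)=0$.

The function $V$ is Lipschitz. Also $\Xi_t$ is Lipschitz in $\sigma$, uniformly in $t$. Taking common Lebesgue points for rational $\sigma$, we see that $V$ and all the functions $\Xi(\sigma,\cdot)$ are differentiable at almost every $t$. At such a time choose $\sigma$ with $y(\sigma,t)=\tilde y(s,t)$. Since $\Xi(\sigma,\cdot)$ touches $V$ from below,

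$$-V'=-\Xi_t=yh-\rho\,\tilde m'=\tilde y\big[h+\rho\,v^qD(\tilde x)\big]\ge\tilde y\,\ell(\tilde x,t)R(\tilde x,v).$$

The last inequality is (5.4) together with the definition of $h$. Integration gives

$$\int_0^T\ell(\tilde x,t)\,\tilde yR(\tilde x,v)\,dt\le S(s,0)=\int_0^T\ell(x,t)\,x_s\,dt.\tag{5.6}$$

Now integrate (5.6) in $s$. Since $\tilde yR(\tilde x,v)=\tilde x_s$, and both processes have the same inlet value,

$$\int_0^T\int_{X_u(t)}^{X_v(t)}\ell(\xi,t)\,d\xi\,dt\le0 .$$

By (5.3), the inner integral is at least $\pi(X_v-X_u)+\frac c2(X_v-X_u)^2$. This proves (5.1). ∎

REMARK. Inequality (5.6) holds for an arbitrary measurable history $\tilde x(t)\in I$. Thus (5.1) remains true if the competitor may rearrange the slices during the run by measure preserving maps. Within this model, neither flow reversal nor cyclic switching of sections can improve on an optimally heated fixed bed.

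## 6. Properties of the yield functional

To apply Theorem 5.1 to the algorithm, we show that a nearly stationary control is close to an exact extremal for a nearby price.

**LEMMA 6.1.** *There is $\delta>0$ with the following property. For each $u\in\Omega$ there is an extremal, with a price $\tilde\pi$ satisfying $c\le\tilde\pi\le C$ and a control $\tilde u\ge2\delta$, such that*

$$\|\tilde u-u\|^2+\|\tilde\pi-\pi\|^2\le C\,\Gamma(u).\tag{6.1}$$

PROOF. Let $(x,y,\lambda,\rho)$ belong to $u$. The adjoint variables need not have the signs required in Lemma 3.2, so we first correct them. Put

$$\underline\lambda(s):=e^{-C_1(L-s)}\inf\pi,\qquad a_1:=(\underline\lambda-\lambda)_+,\qquad a_2:=(-\rho)_+,$$

$$\lambda^+:=\lambda+a_1,\qquad\rho^+:=\rho+a_2,\qquad e:=\sqrt\gamma+a_1+a_2 .$$

Let $w:=U(x,\lambda^+,\rho^+)-u$. By (3.3),

$$H_uw\ge cw^2-C(a_1+a_2)|w| .$$

Testing (3.2) with $v=u+\tau w$, for a small fixed $\tau$, gives $|w|\le Ce$. Hence $(x,y,\lambda,\rho)$ satisfies (3.4), with the right sides evaluated at $(x,y,\lambda^+,\rho^+)$, up to errors $O(e)$.

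Where $a_1>0$ we have $\lambda^+=\underline\lambda$, so $-yh_x\le C_1\underline\lambda$. Where $a_2>0$ we use $h>0$. It follows that

$$-\partial_sa_1\le Ce,\qquad -\partial_ta_2\le Ce,\qquad a_1(L,t)=a_2(s,T)=0 .$$

Lemma 2.1 now yields

$$\|e\|+\|a_1(0,\cdot)\|\le C\,\Gamma(u)^{1/2}.\tag{6.2}$$

Since $a_2\ge0$, we also have $\int_0^T|\partial_ta_2|\,dt\le C\int_0^Te\,dt$. Thus, on almost every slice, $(y,\rho^+)$ solves (4.1) for $\zeta=(x,\lambda^+)$ with errors whose integral is at most $C\|e(s,\cdot)\|$.

Next we solve an initial value problem in $s$, in the space $L_\infty(0,T)^2$:

$$\tilde x_s=\tilde y\,h_\lambda(\tilde x,\tilde\lambda,\tilde\rho),\qquad \tilde\lambda_s=-\tilde y\,h_x(\tilde x,\tilde\lambda,\tilde\rho),\qquad(\tilde x,\tilde\lambda)|_{s=0}=(\varphi,\lambda^+(0,\cdot)).\tag{6.3}$$

Here $(\tilde y,\tilde\rho)(s,\cdot)$ denotes the solution of (4.1) for $\zeta=(\tilde x,\tilde\lambda)(s,\cdot)$ and $y_0=\psi(s)$.

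To obtain a solution, truncate $(\tilde x,\tilde\lambda)$ on the right side to the box $I\times[\underline\lambda(0),e^{C_1L}\lambda_1]$, where $\lambda_1$ bounds $\lambda^+$ for all controls. By Lemma 4.1 the right side is then Lipschitz, so a solution exists on $[0,L]$. The inequalities $0\le\tilde x_s\le F$ and $0\le\tilde\lambda_s\le C_1\tilde\lambda$ keep it in the box, so the truncation has no effect.

We have thus constructed an extremal for the price $\tilde\pi:=\tilde\lambda(L,\cdot)$. The bounds on $\tilde\pi$ hold by construction. The lower bound on $\tilde u$ holds because $U$ is positive and continuous.

Set $d(s):=\|(x-\tilde x)(s,\cdot)\|+\|(\lambda-\tilde\lambda)(s,\cdot)\|$. Lemma 4.1(i) gives

$$\sup_t\big(|y-\tilde y|+|\rho^+-\tilde\rho|\big)(s,t)\le C\big(d(s)+\|e(s,\cdot)\|\big).$$

Subtracting the equations for $(x,\lambda)$ and $(\tilde x,\tilde\lambda)$, we obtain

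$$d(s)\le\|a_1(0,\cdot)\|+C\int_0^s\big(d(\sigma)+\|e(\sigma,\cdot)\|\big)\,d\sigma .$$

By Gronwall's inequality and (6.2), $d\le C\Gamma(u)^{1/2}$. At $s=L$ this bounds $\|\tilde\pi-\pi\|$. The bound on $\|\tilde u-u\|$ follows from $|w|\le Ce$ and the Lipschitz continuity of $U$. ∎

Since $\tilde u\ge2\delta$, estimate (6.1) gives $\operatorname{meas}\{u<\delta\}\le C\Gamma(u)$. Lemma 3.1 therefore becomes

$$|J(v)-J(u)-J'(u)(v-u)|\le C\|v-u\|^2+C\|v-u\|_\infty^\theta\,\Gamma(u).\tag{6.4}$$

We can now prove the main theorem.

**THEOREM 6.1.** *Under (A₁)–(A₄), problem (2.1)–(2.3) has exactly one stationary control $u^*$. It is the unique optimal control, and for every $u\in\Omega$,*

$$\|u-u^*\|^2+J(u^*)-J(u)\le C\,\Gamma(u)\le C'\big(J(u^*)-J(u)\big).\tag{6.5}$$

*Moreover, $u^*$ is the control of an extremal, so it has the ordering of Theorem 4.1.*

PROOF. Let $J^*:=\sup_\Omega J$. By (3.2),

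$$A:=J'(u)(\hat u-u)=\Gamma(u)+\tfrac12\|\hat u-u\|^2 .$$

Hence (6.4) gives

$$J(u+\tau(\hat u-u))-J(u)\ge(\tau-C\tau^\theta)A,\qquad0\le\tau\le1.\tag{6.6}$$

A small fixed $\tau$ yields $\Gamma(u)\le C(J^*-J(u))$.

For the converse, take $\tilde u,\tilde\pi$ from Lemma 6.1. Theorem 5.1, applied with the price $\tilde\pi$, shows that for every $v\in\Omega$,

$$J(v)-J(\tilde u)\le\|\pi-\tilde\pi\|\,\|X_v-X_{\tilde u}\|-c\|X_v-X_{\tilde u}\|^2\le C\Gamma(u).$$

Also $J'(u)(\tilde u-u)\le\Gamma(u)+\frac12\|\tilde u-u\|^2$ by (3.2). So (6.1) and (6.4) give $J(\tilde u)-J(u)\le C\Gamma(u)$. Together these estimates prove $J^*-J(u)\le C\Gamma(u)$.

Now take two controls $u_1,u_2$, and let $\tilde u_i,\tilde\pi_i$ come from Lemma 6.1. Adding the two inequalities (5.1) gives

$$\|X_{\tilde u_1}-X_{\tilde u_2}\|\le C\|\tilde\pi_1-\tilde\pi_2\| .$$

Both extremals solve the differential equation in (6.3). By Lemma 4.1(i), its right side is also Lipschitz in $L_2(0,T)^2$. Their values at $s=L$ are $(X_{\tilde u_i},\tilde\pi_i)$. Gronwall's inequality, used backwards from $s=L$, therefore gives $\|\tilde u_1-\tilde u_2\|\le C\|\tilde\pi_1-\tilde\pi_2\|$. With (6.1) we conclude that

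$$\|u_1-u_2\|^2\le C\big(\Gamma(u_1)+\Gamma(u_2)\big).\tag{6.7}$$

Along a maximizing sequence $\Gamma\to0$, so the sequence is Cauchy in $L_2$. Its limit $u^*$ is optimal by continuity, and hence $\Gamma(u^*)=0$. Inequality (6.7) gives uniqueness and the rest of (6.5). Finally, Lemma 6.1 applied to $u^*$ shows that it is the control of an extremal for $\pi$. ∎

REMARK. Since $u^*\ge2\delta$, a sufficiently low minimum temperature does not change the optimum. If $D$ is constant and the initial bed is uniform, Theorem 4.1 says that the optimal temperature is nonincreasing from inlet to outlet at almost every time.

## 7. The algorithm

For a maximization problem, the method of [7] takes the following form.

STEP 1: Fix $\alpha,\beta\in(0,1)$ and $u^0\in\Omega$, and put $k=0$.

STEP 2: Solve (2.1)–(2.2) and the adjoint system for $u^k$, and evaluate $H_u$.

STEP 3: Put $\bar u^k=1$ where $H_u>0$, $\bar u^k=0$ where $H_u<0$, and $\bar u^k=u^k$ elsewhere.

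STEP 4: Compute $A_k:=J'(u^k)(\bar u^k-u^k)$. If $A_k=0$, stop, and let all later iterates equal $u^k$.

STEP 5: Let $\tau_k$ be the largest of $1,\alpha,\alpha^2,\dots$ that satisfies

$$J(u^k+\tau(\bar u^k-u^k))-J(u^k)\ge\beta\tau A_k.\tag{7.1}$$

STEP 6: Put $u^{k+1}:=u^k+\tau_k(\bar u^k-u^k)$, increase $k$ by one, and return to Step 2.

**THEOREM 7.1.** *Under (A₁)–(A₄), for every initial control,*

$$J(u^*)-J(u^k)+\|u^k-u^*\|^2\le\frac{C}{k+1}.$$

*If Step 3 uses instead the projection $\hat u^k$ of $u^k+H_u$ onto $[0,1]$, the right side can be replaced by $Ce^{-ck}$. The constants depend only on the data and on $\alpha,\beta$.*

PROOF. Let $\Delta_k:=J(u^*)-J(u^k)$. The numbers $A_k$ are bounded, and $A_k\ge\Gamma(u^k)\ge c\Delta_k$ by (6.5). In particular, the algorithm can stop only at $u^*$.

By (6.4), the left side of (7.1) is at least $\tau A_k-C\tau^2-C\tau^\theta A_k$. So (7.1) holds whenever $\tau\le cA_k$, for a sufficiently small $c$. Hence $\tau_k\ge\alpha cA_k$, and

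$$\Delta_{k+1}\le\Delta_k-c'\Delta_k^2 .$$

As long as $\Delta_{k+1}>0$, this gives $1/\Delta_{k+1}\ge1/\Delta_k+c'$. Therefore $\Delta_k\le C/(k+1)$.

For the projected direction, (6.6) shows that (7.1) holds for all $\tau\le c$. Hence $\Delta_{k+1}\le(1-c')\Delta_k$. In both cases (6.5) gives $\|u^k-u^*\|^2\le C\Delta_k$. ∎

## 8. Decay of higher order

In this section $g(y)=y^n$, and (A₄) is dropped. Call a control *isothermal* if it is independent of $s$. We first show that the bound $n\le q$ cannot be improved, even with constant feed and price.

**THEOREM 8.1.** *Let $n>q>1$, $Q=\varphi=0$ and $L=D=\psi=\pi=1$. There are $T$ and $F$, satisfying (A₁)–(A₃), for which the supremum of $J$ over isothermal controls is strictly less than $\sup_\Omega J$. For this problem there is a stationary control that is not optimal. Moreover, from any isothermal initial control, the yields $J(u^k)$ do not tend to $\sup_\Omega J$.*

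PROOF. On each slice $y(t)=B\big(\int_0^t(uy)^q\big)$, where $B'=-B^{n-q}$ and $B(0)=1$. We extend $B$ by zero if it reaches zero. The function $b(\zeta):=B(\zeta^q)$ satisfies $b'=-q\zeta^{q-1}b^{n-q}$.

If $b$ were concave where it is positive, it would reach zero with slope bounded away from zero. This is impossible because $n>q$. So there is $\zeta_0>0$ with $z_0:=b(\zeta_0)>0$ and $b''(\zeta_0)>0$. Put $T:=(\zeta_0/z_0)^q$ and $f(z):=B(Tz^q)$. Then

$$f(z_0)=z_0,\qquad f'(z_0)<0,\qquad f''(z_0)>0 .$$

Let $z:=z_0+\varepsilon^3$, with $\varepsilon>0$ small. We construct a control for which $Z(t):=\int_0^1uy\,ds$ equals $z$ at all times. Divide the bed into halves, with activities $y_\pm$ and mean activity $\bar y$. Until time $T-\Lambda\varepsilon$, use $u_\pm=(z\pm\varepsilon)/y_\pm$. Afterwards use $u=z/\bar y$ in both halves. We must check that $u\le1$.

During the first period,

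$$y_\pm\ge B\big((T-\Lambda\varepsilon)(z+\varepsilon)^q\big)>z+\varepsilon,$$

provided $\Lambda$ is a large fixed number and $\varepsilon$ is small.

The second period has length $O(\varepsilon)$. During it the rates $uy_\pm$ have mean $z$ and differ from $z$ by $O(\varepsilon)$. Consequently, for some $e=O(\varepsilon^2)$,

$$\int_0^T(u_\pm y_\pm)^q\,dt=T(z\pm\varepsilon)^q\pm e+O(\varepsilon^3).$$

It follows that

$$\bar y(T)=\tfrac12\big[f(z+\varepsilon)+f(z-\varepsilon)\big]+O(\varepsilon^3)=z_0+\tfrac12f''(z_0)\varepsilon^2+O(\varepsilon^3)>z .$$

Since $\bar y$ decreases, the control is admissible. We now fix $\varepsilon$.

An isothermal control satisfies $Z(t)\le B\big(\int_0^tZ^q\big)$. Suppose that $\int_0^T(z-Z_j)_+\,dt\to0$ along a sequence of such controls. Then $\limsup_jZ_j(t)\le B(tz^q)$. This is less than $z$ for $t$ near $T$, because $f(z)<z$, and Fatou's lemma gives a contradiction. So $\int_0^T\min\{Z,z\}\,dt$ stays a fixed distance below $Tz$ on isothermal controls, whereas the control constructed above attains $Tz$.

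This gap persists if $\min\{\cdot,z\}$ is replaced by a uniformly close smooth function $\Phi$ on $[0,1]$, with $\Phi(0)=0$ and $\Phi'>0>\Phi''$. Take $F:=\Phi'\circ\Phi^{-1}$ on $I=[0,\Phi(1)]$. Then (A₁)–(A₃) hold and $X_u=\Phi(Z)$. This proves the first assertion.

For an isothermal control, $(\lambda F(x))_s=0$. Hence $y$, $\rho$ and $H_u$ are independent of $s$, and both versions of the algorithm preserve isothermality.

Finally, a best isothermal control exists. Indeed, in the variable $w=u^q$, weak* convergence of controls implies uniform convergence of $y$, and $\Phi(w^{1/q}y)$ is concave in $w$. Since its gradient is independent of $s$, this control is stationary in $\Omega$. It is not optimal. ∎

For $1\le n\le q$, the same invariance and Theorem 7.1 show that the optimal control of such a reactor is isothermal. Thus $n=q$ is exactly the order beyond which it can pay to heat parts of the bed differently in this family.

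When the decay is independent of conversion, some of the ordering survives beyond the threshold. Stationarity must then be replaced by a global condition on each slice.

**THEOREM 8.2.** *Assume (A₁) and (A₂), now allowing any $q>0$. Let $n>1$, $D=\psi=1$ and $Q(\varphi)\le1$. Then there is an optimal control that is nonincreasing in $s$.*

*Moreover, a control $u$ that is nonincreasing in $s$ is optimal if and only if, for almost every $s$, the function $u(s,\cdot)$ solves the problem*

$$\text{maximize }\int_0^T\eta\,\Pi(t,v)\,dt\quad\text{subject to}\quad\eta'=-v^q\eta^n,\quad\eta(0)=1,\quad0\le v\le1.\tag{8.1}$$

*Here $\Pi(t,v):=\max_\sigma\lambda(\sigma,t)R(x(\sigma,t),v)$, and $x,\lambda$ belong to $u$.*

PROOF. *Sorting the bed at a fixed time.* Fix $t$. Let $b$ be a measure on $[0,1]$ of mass at most $L$, and let $v_b$ be its nonincreasing quantile function, extended by zero to $[0,L]$. Solve

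$$\xi'=R(\xi,v_b),\quad\xi(0)=\varphi(t),\qquad\lambda'=-\lambda R_x(\xi,v_b),\quad\lambda(L)=\pi(t).$$

Put $X_b:=\xi(L)$ and $\Pi_b(v):=\max_\sigma\lambda(\sigma)R(\xi(\sigma),v)$. These depend continuously on $b$ in the weak topology. Also $\Pi_b\ge0$ and $\Pi_b(0)=0$.

We claim that $\xi'\ge0$. Fix $\sigma_1$. On $[0,\sigma_1]$ the vector field is nonpositive on the upper interval $\{\xi:Q(\xi)v_b(\sigma_1)^{r-1}>1\}$. This interval does not contain $\varphi(t)$, so the solution cannot enter it by $\sigma_1$. The claim follows. It implies $R_x\le0$ along the solution, and hence $\lambda\le\pi(t)$.

A computation gives

$$\frac{d}{d\sigma}\big[\lambda R(\xi,v)\big]=\lambda F^2Q'\,v\,v_b\,(v_b^{r-1}-v^{r-1}).$$

Since $v_b$ is nonincreasing, it follows that $\Pi_b(v_b(\sigma))=\lambda(\sigma)\xi'(\sigma)$.

On $[\varphi(t),X_b]$, let $\ell$ be the value of $\lambda$ at the first point where the given conversion is reached. Put $\ell=0$ to the left of this interval and $\ell=\pi(t)$ to the right. Then $\ell(\xi)R(\xi,v)\le\Pi_b(v)$ on all of $I$, and $\int_{\varphi}^{X_b}\ell=\int\Pi_b\,db$.

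Consider any profiles $\tilde y(s)\in(0,1]$ and $\tilde u(s)\in[0,1]$, with exit conversion $\tilde X$ and distribution $\tilde b:=\int_0^L\tilde y\,\delta_{\tilde u}\,ds$. We obtain

$$\pi(t)(\tilde X-X_b)\le\int_{X_b}^{\tilde X}\ell\le\int\Pi_b\,d(\tilde b-b).\tag{8.2}$$

Taking $b=\tilde b$ gives $\tilde X\le X_{\tilde b}$. If $\tilde u$ is nonincreasing, the substitution $\sigma=\int_0^s\tilde y$ gives equality. Applying (8.2) to the profiles $(1,v_{\tilde b})$ shows that it also holds with $X_{\tilde b}$ in place of $\tilde X$.

*A concave problem.* Let $\mathcal R$ be the compact metrizable space of relaxed controls $\omega=(\omega_t)$ on $[0,T]$, with values in $[0,1]$ (see [15]). Let $\eta_\omega$ be the corresponding state in (8.1). For a measure $P$ of mass $L$ on $\mathcal R$, set

$$b_t:=\int\eta_\omega(t)\,\omega_t\,dP,\qquad\mathcal J(P):=\int_0^T\pi X_{b_t}\,dt,\qquad Y_P(\omega):=\int_0^T\eta_\omega\int\Pi_{b_t}\,d\omega_t\,dt .$$

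The slices of a control $u$ define a measure $P$ with $J(u)\le\mathcal J(P)$. If $u$ is nonincreasing in $s$, then equality holds and $\Pi_{b_t}=\Pi(t,\cdot)$.

The function $Y_P$ is continuous, and (8.2) gives

$$\mathcal J(P')-\mathcal J(P)\le\int Y_P\,d(P'-P).\tag{8.3}$$

Thus $\mathcal J$ is upper semicontinuous and attains its maximum. Moreover, $P$ is a maximizer if and only if it is concentrated on the maximizers of $Y_P$. Sufficiency is (8.3). For necessity, apply (8.3) with base point $(1-\varepsilon)P+\varepsilon L\delta_\omega$ and competitor $P$, divide by $\varepsilon$, and let $\varepsilon\to0$.

It remains to show that a maximizing $P$ comes from a control that is nonincreasing in $s$. Both assertions of the theorem then follow.

*The maximizers of $Y_P$ are ordinary controls.* Put $\bar h(t,\varrho):=\max_v[\Pi_{b_t}(v)-\varrho v^q]\ge0$, and let $v^+(t,\varrho)$ be the largest maximizer. It is nonincreasing in $\varrho$. Let $\omega$ maximize $Y_P$, with state $\eta$. By the maximum principle for relaxed controls [15], $\omega_t$ is concentrated on the maximizers for $\varrho=\rho(t)$, where

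$$\rho'=-\kappa(\eta)\bar h(t,\rho),\qquad\rho(T)=0.\tag{8.4}$$

Let $\tilde\omega$ be any relaxed control concentrated on the same maximizers, with state $\tilde\eta$. Integration by parts gives

$$Y_P(\tilde\omega)=\int_0^T\bar h(t,\rho)\big[\tilde\eta-\kappa(\eta)m(\tilde\eta)\big]\,dt .$$

Since $\kappa$ is strictly increasing, the bracket has its unique minimum at $\tilde\eta=\eta$. Choose for $\tilde\omega$ the ordinary control $v^+(t,\rho(t))$. If it differed from $\omega$, then $\tilde\eta<\eta$ near $T$. There $\bar h>0$, because $\rho(T)=0$ and $\max_v\Pi_{b_t}\ge c$. We would obtain $Y_P(\tilde\omega)>Y_P(\omega)$, a contradiction. Hence $\omega$ is the control $v^+(t,\rho(t))$.

*The maximizers are ordered.* If two maximizers have $\eta_1\le\eta_2$, then (8.4) gives $\rho_1\le\rho_2$, and so $v_1\ge v_2$.

For two arbitrary maximizers, $\min\{\eta_1,\eta_2\}$ and $\max\{\eta_1,\eta_2\}$ are trajectories with the same total reward. They are therefore maximizers, and their controls are ordered. This means that $\big|\int_0^t(v_1^q-v_2^q)\big|$ is nondecreasing in $t$. Hence $v_1$ and $v_2$ are themselves ordered almost everywhere.

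The maximizers thus form a compact chain, on which $\int_0^Tv^q\,dt$ is continuous and injective. Assign them to the slices in decreasing order, according to the quantiles of this quantity under $P$. This gives a measurable control that is nonincreasing in $s$ and whose slices have distribution $P$. ∎
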